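# The Implicit Bias of Adam and Muon on Transformers and Other Non-Homogeneous Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The margin-maximization bias of Adam and Muon is known for linear and homogeneous models, which exclude most networks that these optimizers train. We show that homogeneity is unnecessary. Our main theorem covers every smooth network with a linear output layer that is definable in an o-minimal structure and has polynomially bounded derivatives. This includes transformers with softmax attention, normalization, biases and residual connections.

We analyze the discrete iterations under a decaying learning rate, and assume of the trajectory only that it fits the data. We prove that the iterates asymptotically satisfy the KKT conditions of margin maximization in the optimizer's norm, outside a vanishing fraction of training. The margin follows one of finitely many growth laws, and the output layer becomes a globally max-margin classifier of the learned features. The main theorem extends to mini-batch Muon with increasing momentum, and to continuous-time Muon on non-smooth networks.

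## 1 Introduction

An overparameterized network can fit its training data in many ways, and the optimizer decides which one is found. In classification, the most successful description of this *implicit bias* is margin maximization, in a norm that depends on the optimizer. Gronich and Vardi (2026a) showed that the norm is $\ell_\infty$ for Adam (Kingma and Ba, 2015) and the largest layerwise spectral norm for Muon (Jordan et al., 2024).

Their theorems concern continuous-time trajectories on smooth homogeneous models, and assume convergence in direction. Homogeneity is the most restrictive of these conditions. It supplies Euler's identity, on which the standard analysis rests, and it fails as soon as a network has hidden biases or softmax attention. Gronich and Vardi ask what happens for non-homogeneous models. Even for gradient descent, the general theory of Cai et al. (2025) leaves normalization layers and softmax open.

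In this work we prove that an Euler identity emerges along the trajectory, whether or not the architecture has one. It yields the following results.

1. **Margin maximization.** Discrete-time Adam, Muon, Signum and their layerwise combinations asymptotically satisfy the max-margin KKT conditions on a class of networks that contains transformers. Directional convergence is not assumed (Theorem 3.1).
2. **Finitely many margins.** For a given network, dataset and norm, the margin is asymptotic to one of finitely many functions of the parameter norm, whatever the initialization (Theorem 3.1).
3. **Global optimality of the output layer.** The output layer asymptotically attains the best possible margin on the learned features (Corollary 3.2).
4. **Mini-batches and ReLU.** For Muon and Signum, items 1 and 2 hold with any batch size if the momentum increases (Theorem 3.4). In continuous time they hold without smoothness (Theorem 4.1).

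### Related Work

Margin maximization was proved for linear models by Soudry et al. (2018) and Gunasekar et al. (2018), and for homogeneous networks by Lyu and Li (2020), Ji and Telgarsky (2020) and Tsilivis et al. (2025). For gradient descent, Nacson et al. (2019) and Kunin et al. (2023) allow several degrees of homogeneity. Cai et al. (2025) allow lower-order deviations from homogeneity, provided that the top-degree part separates the data. Tarzanagh et al. (2023) study a single attention layer.

For Adam and Muon, Zhang et al. (2024) and Fan et al. (2025) treat linear predictors, and Baek et al. (2025) and Li et al. (2026) add mini-batches. The closest work is Gronich and Vardi (2026a), from whom we take the view of these optimizers as approximate steepest descent. Gronich and Vardi (2026b) show that Adam loses its $\ell_\infty$ bias under slowly decaying schedules, so some restriction on the schedule is necessary.

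Our geometric argument descends from work on Thom's gradient conjecture. Kurdyka et al. (2000) and Kurdyka and Parusiński (2006) associate finitely many characteristic growth rates with Euclidean gradient trajectories that approach a point. Do et al. (2026) study unbounded gradient trajectories. Comparing a trajectory with a curve of smallest slope is an idea of Kurdyka (1998) and D'Acunto and Kurdyka (2006). We need a version for non-smooth norms and for inexact trajectories, and we prove it from basic o-minimal facts.

## 2 Preliminaries

### 2.1 Setting and Notations

Fix data $\{(x_i,y_i)\}_{i=1}^n$ with labels in $\{1,\dots,K\}$, and a model $f(x;\theta)\in\mathbb R^K$ with $\theta\in\mathbb R^p$. For each pair $a=(i,j)$ with $j\ne y_i$, let
$$q_a(\theta)=f(x_i;\theta)[y_i]-f(x_i;\theta)[j].$$
The *margin* is $q_{\min}=\min_a q_a$. We use the cross-entropy loss
$$\mathcal L=\sum_i\ell_i,\qquad \ell_i=\log\Big(1+\sum_{j\ne y_i}e^{-q_{(i,j)}}\Big).$$
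With $\pi_a=e^{-q_a-\ell_i}$, we have $\nabla\mathcal L=-\sum_a\pi_a\nabla q_a$.

The dual of a norm $\|\cdot\|$ is $\|\cdot\|_\star$, and $\sim$ means that a ratio tends to $1$. *Definable* refers to a fixed o-minimal structure on the real field that contains $\exp$. One such structure also contains the Gaussian error function (Speissegger, 1999). All norms are assumed definable, as the $\ell_p$ and spectral norms are.

### 2.2 Optimizers

The parameters are split into blocks $\theta^b$, updated by
$$\theta^b_{t+1}=\theta^b_t-\kappa_b\eta_t u^b_t,\qquad \kappa_b>0.$$
Let $g_t=\nabla\mathcal L(\theta_t)$. Each block has its own $\beta_1,\beta_2\in[0,1)$ and keeps the coordinatewise averages
$$m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\qquad m_{-1}=v_{-1}=0.$$
It uses one of two rules.

**Momentum steepest descent (MSD).** For a norm $\|\cdot\|_{(b)}$,
$$u_t^b\in\arg\max_{\|u\|_{(b)}\le1}\langle u,m_t^b\rangle .$$
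The spectral norm gives Muon with exact orthogonalization, and $\ell_\infty$ gives Signum.

**Adam.** For $\beta_1\le\beta_2$, with no stability constant and with $0/0=0$,
$$u^b_t=\frac{\sqrt{1-\beta_2^{t+1}}}{1-\beta_1^{t+1}}\cdot\frac{m^b_t}{\sqrt{v^b_t}}.$$
For such a block we set $\|\cdot\|_{(b)}=\|\cdot\|_\infty$.

The *optimizer's norm* and its dual are
$$\|\theta\|=\max_b\|\theta^b\|_{(b)}/\kappa_b,\qquad \|g\|_\star=\sum_b\kappa_b\|g^b\|_{(b),\star}.$$
This covers Adam, Muon, Muon-Adam and Muon-Signum. We write $N_t=1+\sum_{j<t}\eta_j$.

### 2.3 Assumptions

**Model assumptions.**

- **(M1)** Each $q_a$ is $C^1$. There are $C,D\ge1$ such that, on the ball of any radius $R\ge1$ about the origin, $q_a$ is $CR^{D-1}$-Lipschitz and $\nabla q_a$ is $CR^{2D-2}$-Lipschitz.
- **(M2)** Each $q_a$ is definable.
- **(M3)** The parameters split as $\theta=(w,z)$, with $\|(w,0)\|\le\|\theta\|$, so that $f(x;(\alpha w,z))=\alpha^kf(x;(w,z))$ for some $k\ge1$ and all $\alpha>0$.

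Definability and polynomial bounds are preserved by composition. Hence (M1) and (M2) hold for any network built from affine maps, products, residual connections, softmax, GELU, SiLU, tanh, squared ReLU, and LayerNorm or RMSNorm with the usual positive constant in the denominator.

Assumption (M3) holds with $k=1$ when $w$ consists of the blocks of a linear output layer. With tied embeddings and no output bias, $w$ can be the affine parameters of the final normalization. No scaling property is required of $z$.

**Learning rate assumption.**

- **(LR)** $\eta_t>0$ is non-increasing, $\sum_t\eta_t=\infty$, and $\eta_t=o(t^{\frac1{2D}-1})$.

The schedule $\eta_t=\eta_0/(t+1)$ is admissible for every $D$.

**Realizability assumption.**

- **(R)** $\liminf_t\mathcal L(\theta_t)<\log2$.

A loss below $\log 2$ certifies zero training error. This is our only assumption on the trajectory.

### 2.4 Margin Maximization and KKT Conditions

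The max-margin problem at level $\gamma>0$ is
$$\min_{\theta'}\tfrac12\|\theta'\|^2\quad\text{s.t.}\quad q_a(\theta')\ge\gamma\ \text{ for all }a. \tag{1}$$
For homogeneous models all levels are equivalent. In general they are not, so we test $\theta$ at its own level $\gamma=q_{\min}(\theta)$.

**Definition 2.1.** A point $\theta$ with $q_{\min}(\theta)>0$ is *$\varepsilon$-KKT* if there is a probability vector $\lambda$ such that the *certificate* $h=\sum_a\lambda_a\nabla q_a(\theta)$ satisfies
$$\langle h,\theta\rangle\ge(1-\varepsilon)\|h\|_\star\|\theta\|>0,\qquad \sum_a\lambda_aq_a(\theta)\le(1+\varepsilon)q_{\min}(\theta).$$

For $\varepsilon=0$ these are the KKT conditions of (1), with multipliers $\lambda_a\|\theta\|/\|h\|_\star$.

The case $\varepsilon>0$ also has a direct meaning. Linearize the constraints of (1) at $\theta$ and average them with weights $\lambda$. Any feasible $\theta'$ then satisfies $\langle h,\theta'\rangle\ge\langle h,\theta\rangle-\varepsilon q_{\min}$. Since (M3) gives $q_{\min}\le\|h\|_\star\|\theta\|$, we get $\|\theta'\|\ge(1-2\varepsilon)\|\theta\|$. Thus $\theta$ is a nearly global solution for its own tangent model.

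A property holds *for most $t$* if the sum of $\eta_t$ over the steps $t<T$ at which it fails is $o(N_T)$. For $\eta_t\propto(t+1)^{-\alpha}$ with $\alpha<1$, the exceptional steps then have density zero.

## 3 Results

Section 5 explains the method, and the appendix contains the proofs.

### 3.1 Adam, Muon and Muon-Adam

**Theorem 3.1.** *Assume (M1)–(M3). There is a finite set $\mathcal P$ of increasing functions, depending only on the model, the data and the optimizer's norm, such that each $\mu\in\mathcal P$ has a degree*
$$d_\mu=\lim_{r\to\infty}r\mu'(r)/\mu(r)\in[k,D]$$
*and the following holds. For every trajectory of Section 2.2 that satisfies (LR) and (R), there is $\mu\in\mathcal P$ such that:*

1. *$\|\theta_t\|\sim N_t$, and*
$$q_{\min}(\theta_t)\sim\log\frac1{\mathcal L(\theta_t)}\sim\mu(\|\theta_t\|)=\Omega(N_t^k).$$
2. *For every $\varepsilon\in(0,1)$ and for most $t$, the iterate $\theta_t$ is $\varepsilon$-KKT. Its certificate $h_t$ is a positive multiple of $-\nabla\mathcal L(\theta_t)$, and*
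$$\left|\frac{\langle h_t,\theta_t\rangle}{q_{\min}(\theta_t)}-d_\mu\right|\le\varepsilon. \tag{2}$$

Steps have length $O(\eta_t)$. So item 2 also places *every* iterate within $o(\|\theta_t\|)$ of an $o(1)$-KKT iterate.

Equation (2) is the emergent Euler identity. Its degree need not be the top degree of the architecture. Consider $q=w(2z_1z_2-z_1^4)$ with the $\ell_\infty$ norm. KKT points of large norm $r$ have margin of order $r^5$ when $w<0$. When $w>0$ they have $|z_1|=(r/2)^{1/3}$ and margin of order $r^{7/3}$, and the top-degree part $-wz_1^4$ has the wrong sign.

### 3.2 The Output Layer and Homogeneous Limits

KKT conditions are local. For the output layer they give a global conclusion, even if the features diverge or keep changing.

**Corollary 3.2.** *In Theorem 3.1, suppose that $w$ is a union of blocks and that $f$ is linear in $w$. Write $\|w\|=\|(w,0)\|$ and $\gamma^*(z)=\max_{\|w'\|\le1}q_{\min}(w',z)$. Then $\|w_t\|\sim N_t$, and for every $\varepsilon>0$ and most $t$,*
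$$q_{\min}(\theta_t)/\|w_t\|\ge(1-\varepsilon)\,\gamma^*(z_t).$$

If the network has a homogeneous limit, we obtain exact KKT points of a fixed problem.

**Corollary 3.3.** *In Theorem 3.1, let $\bar\theta$ be a limit point of $\theta_t/\|\theta_t\|$. Suppose that for some $L$ the functions $r^{-L}q_a(r\,\cdot)$ converge in $C^1$ near $\bar\theta$ to functions $q_a^\infty$ as $r\to\infty$, and that $\min_aq_a^\infty(\bar\theta)>0$. Then $\bar\theta$ is a $0$-KKT point for $(q_a^\infty)$. If $f$ is $L$-homogeneous with $L\ge1$, these hypotheses hold at every limit point.*

### 3.3 Mini-Batch Muon and Signum

Mini-batches can change the implicit bias, already for linear models (Baek et al., 2025; Li et al., 2026). For MSD, increasing the momentum prevents this.

**Theorem 3.4.** *Assume (M1)–(M3), (LR) and $\eta_t=O(t^{\frac1{5D}-1})$. Let every block run MSD with $\beta_1=1-(t+1)^{-1/2}$ at step $t$. Replace $g_t$ in the momentum by $\frac n{|B_t|}\sum_{i\in B_t}\nabla\ell_i(\theta_t)$, where the $B_t$ are independent uniform batches of any fixed size. Then Theorem 3.1 and its corollaries hold almost surely on the event (R).*

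## 4 Non-Smooth Models

Discrete Muon can fail even on convex Lipschitz functions (Parshakova et al., 2026). For non-smooth networks we therefore use the continuous-time model of Gronich and Vardi (2026a). For a momentum rate $\alpha>0$, it consists of locally absolutely continuous solutions of
$$\dot m_t=\alpha(g_t-m_t),\qquad m_0=0,\qquad \dot\theta_t\in-\eta(t)\arg\max_{\|u\|\le1}\langle u,m_t\rangle. \tag{3}$$
Here $g_t=-\sum_a\pi_a(\theta_t)h_a(t)$, for measurable choices of Clarke subgradients $h_a(t)\in\partial q_a(\theta_t)$. We weaken (M1) as follows.

- **(M1-Weak)** Each $q_a$ is $CR^{D-1}$-Lipschitz on the ball of any radius $R\ge1$ about the origin.

This adds ReLU and max pooling to the admissible layers. Momentum mixes subgradients from both sides of a kink, so we use the enlargement of Goldstein (1977),
$$\partial^\delta q_a(\theta)=\operatorname{conv}\bigcup_{\|\theta'-\theta\|\le\delta}\partial q_a(\theta').$$

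**Theorem 4.1.** *Assume (M1-Weak), (M2) and (M3). Let $\eta>0$ be $C^1$ and non-increasing, with $\int_0^\infty\eta=\infty$ and $\eta(t)=O(t^{\frac1{5D}-1})$. Then the conclusions of Theorem 3.1 hold for every solution of (3) that satisfies (R). Sums of $\eta_t$ become integrals, and $\nabla q_a(\theta_t)$ in Definition 2.1 becomes some $\bar h_a\in\partial^{\delta_t}q_a(\theta_t)$, where $\delta_t\to0$. The certificate is proportional to $\sum_a\pi_a(\theta_t)\bar h_a$.*

For Muon flows on definable networks, this removes smoothness, homogeneity and directional convergence together.

## 5 Main Proof Ideas

### 5.1 Approximate Steepest Descent on Definable Landscapes

We follow triples $(\theta,c,h)$, where $c$ represents $-\log\mathcal L(\theta)$ and $h$ represents its gradient. To accommodate momentum, we require the chain rule only up to a small error.

**Definition 5.1.** A *field* is a closed definable set $Z\subseteq\mathbb R^p\times\mathbb R\times\mathbb R^p$ with the following property. Given a definable family of curves $\tau\mapsto(\theta,c,h)\in Z$ and $\varepsilon>0$, there is $c_1$ such that each curve of the family contained in $\{c\ge c_1\}$ satisfies
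$$|\langle h,\theta'\rangle-c'|\le e(\tau)\,\|\theta\|\,\|h\|_\star \tag{4}$$
outside a finite set, for some function $e\ge0$ with $\int e\le\varepsilon$.

A *scale* is a definable function $\rho(c)$ that tends to $\infty$ as $c\to\infty$. The *alignment* is
$$A(\theta,h)=\frac{\langle h,\theta\rangle}{\|h\|_\star\|\theta\|},$$
set to $0$ if either vector vanishes. We say that a function of $s$ tends to a limit *for most $s$* if, for each $\varepsilon>0$, the set of $s\le T$ where it is $\varepsilon$-far from that limit has measure $o(T)$.

**Theorem 5.2.** *For every field $Z$ there is a finite set of scales with the following property. Let $(\theta(s),c(s),h(s))\in Z$ for all large $s$, where $\theta$ is Lipschitz, $c$ is locally absolutely continuous, and $h$ is measurable and almost everywhere nonzero. Suppose that*
$$c(s)\to\infty,\qquad\|\theta(s)\|\le(1+o(1))s,\qquad c'(s)\ge(1-o(1))\|h(s)\|_\star\ \text{ a.e.} \tag{5}$$
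*Then $\rho(c(s))\sim s\sim\|\theta(s)\|$ for one of these scales $\rho$. Moreover, $A(\theta(s),h(s))\to1$ and $\rho'(c(s))\|h(s)\|_\star\to1$ for most $s$.*

The proof has three steps.

1. Aligned points occur at only finitely many scales. This is a Sard-type statement at infinity.
2. Every other scale is a barrier that the trajectory can cross in only one direction. Hence $\rho(c(s))/s$ has a limit for every scale $\rho$.
3. A comparison with a curve of smallest slope shows that one of these limits is finite and positive. At that scale the inequalities in (5) must be tight, which forces alignment.

Definability cannot be omitted. In polar coordinates, Euclidean gradient ascent on $re^{\sin(\phi-\log r)}$ has the trajectory $\phi=\log r+\pi/3$. Along it, the gradient makes an angle of $45^\circ$ with the position forever.

### 5.2 From Momentum to Steepest Descent

We run every optimizer on the clock $s=N_t$. Once the data are fitted, (M3) gives $\|\nabla\mathcal L\|_\star=\Omega(q_{\min}\mathcal L/s)$. Under (LR), the errors from momentum, adaptivity and discretization are $o(\mathcal L/s)$, so they are negligible.

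A single Adam step can be longer than $\eta_t$, but the total excess is only $O(\log s)$. In the non-smooth case the loss need not be monotone, and we follow the loss plus a kinetic term instead. Each case leads to (5).

## 6 Conclusion

The margin-maximization bias of Adam and Muon extends from homogeneous models to transformers and other definable networks. A linear output layer keeps the loss decreasing, and definability forces the parameters to align with the gradient.

The results have several limits. They are asymptotic, assume realizability, and use exact orthogonalization and Adam without its stability constant. For $L$-homogeneous models, (LR) has $2L$ where the continuous-time condition of Gronich and Vardi (2026a) has $L$. We do not prove directional convergence, and we do not treat Adam on non-smooth models.

Finally, Definition 2.1 describes the leading order of the margin. For a block whose share of the gradient vanishes, it asserts near-stationarity but does not identify the direction of the weights. A finer description of such blocks remains open.

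## Appendix A: Definable Functions and the Chain Rule

Objects described by first-order formulas in definable data are definable. This includes limits, derivatives, infima, convex hulls and Clarke subdifferentials. Facts (O1)–(O4) are standard; see van den Dries (1998, Chapters 3, 6 and 7).

- **(O1) Monotonicity.** An unbounded definable subset of $[0,\infty)$ contains a half-line. A definable function on a half-line is eventually $C^1$ and has a limit in $[-\infty,\infty]$. In particular, a scale eventually has positive derivative.
- **(O2) Choice.** A definable family of nonempty sets has a definable selection.
- **(O3) Uniform finiteness.** The members of a definable family of subsets of $\mathbb R$ are unions of boundedly many points and intervals. The members of a definable family of one-variable functions consist of boundedly many monotone $C^1$ pieces. Hence, for a definable family of maps $\varphi:E\subseteq\mathbb R\to\mathbb R^p$, one constant $C$ satisfies
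$$\int_E\|\varphi'\|\le C\operatorname{diam}\varphi(E). \tag{6}$$
- **(O4) Cells.** Given finitely many definable subsets of $\mathbb R^2$, there are $c_0$ and continuous definable functions $\rho_1<\dots<\rho_J$ on $(c_0,\infty)$ whose graphs cut $(c_0,\infty)\times\mathbb R$ into open bands. Each band is contained in, or disjoint from, each given set.
- **(O5) Chain rule** (Davis et al., 2020, Theorem 5.8). Let $\varphi$ be locally Lipschitz and definable, and let $\theta(\tau)$ be absolutely continuous. For almost every $\tau$, $(\varphi\circ\theta)'=\langle h,\theta'\rangle$ for all $h\in\partial\varphi(\theta)$. For a definable curve the exceptional set is definable and null, hence finite.

## Appendix B: Proof of Theorem 5.2

For a scale $\rho$ and $(\theta,c,h)\in Z$ with $c$ large, write
$$X=\|\theta\|/\rho(c),\qquad Y=\rho'(c)\|h\|_\star,\qquad A=A(\theta,h).$$

**Lemma B.1 (Asymptotic Euler identity).** *As $c\to\infty$, $XYA\to1$ uniformly over the points of $Z$ with $X,Y\le2$.*

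*Proof.* Suppose not. By (O1) and (O2), there are $\varepsilon>0$ and a definable curve $(\theta(c),c,h(c))$ in $Z$, defined on a half-line, with $X,Y\le2$ and $|XYA-1|\ge\varepsilon$.

The bounded definable maps $\theta/\rho$ and $\rho'h$ have limits $u$ and $\nu$. So $XYA\to\langle\nu,u\rangle\ne1$. Each coordinate of $\theta'/\rho'$ has an extended limit, so l'Hôpital's rule gives $\theta'/\rho'\to u$. Therefore
$$\langle h,\theta'\rangle=\langle\rho'h,\theta'/\rho'\rangle\to\langle\nu,u\rangle\ne1.$$
Since $\|\theta\|\|h\|_\star\le4\rho/\rho'$, any $e$ satisfying (4) is eventually at least a positive multiple of $\rho'/\rho$. Its integral over every tail is infinite. This contradicts Definition 5.1 for the family of tails of the curve. ∎

Call $\rho$ *critical* if some sequence in $Z$ has $c\to\infty$, $X\to1$ and $A\to1$.

**Lemma B.2.** *Up to $\sim$, there are finitely many critical scales.*

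*Proof.* For $\varepsilon\in(0,1)$ let
$$\mathcal R(\varepsilon,c)=\{\|\theta\|:(\theta,c,h)\in Z,\ A(\theta,h)\ge1-\varepsilon\}.$$
By (O3), each of these sets is a union of at most $M$ points and intervals, for a fixed $M$.

*Claim.* For each $\delta>0$ there is $\varepsilon>0$ such that, for all large $c$, $\mathcal R(\varepsilon,c)$ contains no interval $[r,(1+\delta)r]$.

Suppose this fails for some $\delta$. Consider the infimum of the $\varepsilon$ for which such an interval exists, taken to be $1$ if there is none. It is a definable function of $c$ with lower limit $0$, so it tends to $0$. By (O2), we can choose definably $r(c)>0$ and points $(\theta(c,\tau),c,h(c,\tau))\in Z$, for $\tau\in[1,1+\delta]$, with $\|\theta(c,\tau)\|=\tau r(c)$ and $A\to1$ as $c\to\infty$.

Put $u=\theta/r(c)$ and $\nu=h/\|h\|_\star$. Their pointwise limits $\bar u(\tau)$ and $\bar\nu(\tau)$ are definable and satisfy
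$$\|\bar u(\tau)\|=\tau,\qquad\|\bar\nu(\tau)\|_\star=1,\qquad\langle\bar\nu(\tau),\bar u(\tau)\rangle=\tau.$$
The function $\sigma\mapsto\sigma-\langle\bar\nu(\tau),\bar u(\sigma)\rangle$ is nonnegative and vanishes at $\sigma=\tau$. Hence $\langle\bar\nu,\bar u'\rangle=1$ almost everywhere.

For $\zeta>0$ let $E_{c,\zeta}=\{\tau:\|u(c,\tau)-\bar u(\tau)\|\le\zeta\}$. As $c\to\infty$, the measure of its complement tends to $0$. By (6),
$$\int_{E_{c,\zeta}}\|\partial_\tau u-\bar u'\|\le2C\zeta,$$
with $C$ independent of $c$ and $\zeta$. So $\partial_\tau u\to\bar u'$ in measure, and $\langle\nu,\partial_\tau u\rangle\to1$ in measure.

But $c$ is constant along each curve $\tau\mapsto(\theta,c,h)$, so (4) gives $\int|\langle\nu,\partial_\tau u\rangle|\,d\tau\to0$. This contradiction proves the claim.

Now suppose there are $M+1$ pairwise inequivalent critical scales. Their ratios have limits, so after reordering, $\rho_{j+1}\ge(1+2\delta)\rho_j$ eventually, for some $\delta>0$. By criticality and (O1), for each $\varepsilon$ and all large $c$, the set $\mathcal R(\varepsilon,c)$ meets every interval $[(1-\varepsilon)\rho_j(c),(1+\varepsilon)\rho_j(c)]$. For small $\varepsilon$ this gives $M+1$ points with consecutive ratios at least $1+\delta$. Two of them lie in one component, contradicting the claim. ∎

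Fix a trajectory satisfying (5). Its level $c(s)$ is eventually strictly increasing.

**Lemma B.3.** *For every scale $\rho$, the ratio $\rho(c(s))/s$ has a limit in $[0,\infty]$.*

*Proof.* First let $\rho$ be non-critical. Then there is $\varepsilon>0$ such that, for large $c$, $X\le1+\varepsilon$ implies $Y\ge1+\varepsilon$. Otherwise some sequence with $c\to\infty$ would have $\limsup X\le1$ and $\limsup Y\le1$, and Lemma B.1 would force $X\to1$ and $A\to1$.

Let $y(s)=\rho(c(s))$. If $s$ is large and $y(s)>s/(1+\varepsilon/2)$, then $X\le1+\varepsilon$. So $y'\ge(1-o(1))Y\ge1$ at almost every such $s$. Consequently, once $y(s)\ge s$ at a large time, this inequality persists. Either $y\ge s$ eventually, or $y<s$ eventually.

For a general scale, suppose that the lower and upper limits of $\rho(c(s))/s$ differ. By Lemma B.2, $\rho/\xi$ is non-critical for some number $\xi$ strictly between them. This contradicts the dichotomy. ∎

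**Lemma B.4.** *For some scale, this limit is finite and positive.*

*Proof.* Let $\Omega$ be the set of $(c,S)$ with $S>0$ for which some $(\theta,c,h)\in Z$ has $\|\theta\|\le S$. Among these points, $\|h\|_\star$ attains its minimum, since $Z$ is closed. Choose a minimizer $(\theta^*(c,S),c,h^*(c,S))$ definably. The map $u=\theta^*/S$ takes values in the unit ball.

Take $T$ large, $S=3T$ and $I_T=[c(T),c(2T)]$. For $s\in[T,2T]$ we have $\|\theta(s)\|\le S$. So $I_T\times\{S\}\subseteq\Omega$, and almost everywhere
$$\|h^*(c(s),S)\|_\star\le\|h(s)\|_\star\le2c'(s).$$
The curves $c\mapsto(\theta^*,c,h^*)$, indexed by $S$ and their endpoints, form a definable family. By (4), outside a finite subset of $I_T$,
$$1\le S\|h^*\|_\star\big(\|\partial_cu\|+e(c)\big),\qquad\text{where }\int_{I_T}e\to0\text{ as }T\to\infty.$$
Substitute $c=c(s)$ and integrate over $s\in[T,2T]$:
$$T\le6T\int_{I_T}\big(\|\partial_cu\|+e\big)\,dc.$$
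By (6), the set $u(I_T\times\{3T\})$ has diameter at least some fixed $\delta_0>0$ for all large $T$.

Partition the unit ball into finitely many definable sets of diameter less than $\delta_0$, and apply (O4) to their preimages under $u$. For large $T$, the segment $I_T\times\{3T\}$ cannot lie in a single band, so it meets one of the graphs. That is, $\rho_j(c(s))=3T$ for some $j$ and some $s\in[T,2T]$.

One index $j$ occurs for arbitrarily large $T$. By (O1), this $\rho_j$ is a scale. By Lemma B.3, $\rho_j(c(s))/s$ has a limit, and the limit lies in $[3/2,3]$. ∎

**Proof of Theorem 5.2.** By Lemma B.4, after rescaling, some scale satisfies $\rho(c(s))\sim s$. Take any such scale.

Along the trajectory, $\limsup X\le1$ and $A\le1$. So Lemma B.1 gives $\liminf Y\ge1$. On the other hand, (5) gives
$$\int^T(1-o(1))Y\,ds\le\rho(c(T))+O(1)=(1+o(1))T.$$
Hence $Y\to1$ for most $s$. Lemma B.1 now gives $X\to1$ and $A\to1$ for most $s$. In particular $\rho$ is critical, so we may take it from a fixed finite set of representatives (Lemma B.2).

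Finally, suppose that $\|\theta(s_j)\|\le(1-\varepsilon)s_j$ along some $s_j\to\infty$. Since $\theta$ is Lipschitz, $\|\theta(s)\|\le(1-\varepsilon/2)s$ on $[s_j,(1+\varepsilon')s_j]$ for a fixed $\varepsilon'>0$. This contradicts $X\to1$ for most $s$. Thus $\|\theta(s)\|\sim s$. ∎

## Appendix C: Momentum

### C.1 Estimates for the Loss

Let $\Pi=\sum_a\pi_a$ and $\psi(x)=-\log(e^x-1)$.

**(L1)** Since $\Pi=\sum_i(1-e^{-\ell_i})$, we have $1-e^{-\mathcal L}\le\Pi\le\min\{\mathcal L,n\}$.

**(L2)** As functions of $(q_a)$, $\log\mathcal L$ and $\log\pi_a$ are $2$-Lipschitz in the supremum norm. On the ball of radius $R$ they are therefore $O(R^{D-1})$-Lipschitz in $\theta$, and $\mathcal L\ge e^{-O(R^D)}$.

**(L3)** Assume (M1). For $\theta,\theta'$ in that ball with $R^{D-1}\|\theta'-\theta\|\le1$, (L1) and (L2) give
$$\|\nabla\mathcal L(\theta')-\nabla\mathcal L(\theta)\|_\star=O\big(\mathcal L(\theta)R^{2D-2}\|\theta'-\theta\|\big).$$

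**(L4)** If $\mathcal L\le\log2$, then
$$q_{\min}\ge\psi(\mathcal L),\qquad q_{\min}=\log(1/\mathcal L)+O(1),\qquad\sum_a\frac{\pi_a}\Pi q_a=q_{\min}+O(1).$$
The first two statements follow from $\log(1+e^{-q_{\min}})\le\mathcal L\le\sum_ae^{-q_a}$. The third follows from $\pi_a/\Pi\le2e^{-(q_a-q_{\min})}$.

We reduce all the optimizers to one object.

**Definition C.1.** A *descent curve* consists of a Lipschitz curve $\theta(s)$, a locally absolutely continuous function $H(s)>0$, and a measurable map $G(s)=-\sum_a\pi_a(\theta(s))\bar h_a(s)$. We require $\bar h_a(s)\in\partial^{\delta(s)}q_a(\theta(s))$ with $\delta(s)=o(s^{-D})$, and:

- **(D1)** $\|\theta(s)\|\le s+O(\log s)$;
- **(D2)** $H(s)=(1+o(1/s))\,\mathcal L(\theta(s))$;
- **(D3)** $-H'(s)\ge\|G(s)\|_\star-o(H(s)/s)$ almost everywhere.

### C.2 Discrete Time

The next lemma is a version of bounds of Xie and Li (2024) and Zhang et al. (2024).

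**Lemma C.2.** *Under (M1) and (LR), $\|\theta_{t+1}-\theta_t\|=O(\eta_t)$ and $\|\theta_t\|\le N_t+O(\log N_t)$.*

*Proof.* Both bounds are immediate for MSD blocks. Fix an Adam coordinate. Put $r_t=m_t/\sqrt{v_t}$ and $\Lambda=(1-\beta_1)/(1-\beta_2)\ge1$. Define $\bar v_0=0$ and $\bar v_{t+1}=\beta_1\bar v_t+(1-\beta_1)v_t$. Then
$$m_t^2\le(1-\beta_1)\sum_{j\le t}\beta_1^{t-j}g_j^2=\Lambda v_t-(\Lambda-1)\bar v_t.$$
The inequality is Jensen's. The equality follows by induction from $\Lambda(\beta_2-\beta_1)=(1-\beta_1)(\Lambda-1)$.

Thus $|r_t|\le\sqrt\Lambda$. The bias correction is $1+O(\beta_2^t)$, so the step bound follows. Hence $\|\theta_t\|=O(N_t)$, and $\bar v_t=O(N_t^{2D-2})$ by (L1).

If $\Lambda=1$, or if the coordinate's gradient always vanishes, the second bound follows as well. Otherwise $v_t,\bar v_t>0$ from some time $t_1$ on. Concavity of the logarithm gives
$$\log\frac{\bar v_{t+1}}{\bar v_t}\ge(1-\beta_1)\log\frac{v_t}{\bar v_t}\ge(1-\beta_1)\Big(1-\frac{\bar v_t}{v_t}\Big).$$
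Therefore
$$|r_t|\le\frac{1+r_t^2}2\le1+\frac{\Lambda-1}{2(1-\beta_1)}\log\frac{\bar v_{t+1}}{\bar v_t}.$$
Since $\eta_t$ is non-increasing, summation by parts gives
$$\sum_{t=t_1}^{T-1}\eta_t\log\frac{\bar v_{t+1}}{\bar v_t}\le\eta_{t_1}\max_{t_1\le t\le T}\log\frac{\bar v_t}{\bar v_{t_1}}=O(\log N_T).$$
The bias correction adds $O(1)$ to the total displacement. ∎

**Lemma C.3.** *Assume (M1) and (LR). The piecewise linear curve with $\theta(N_t)=\theta_t$ is a descent curve, with $H=\mathcal L(\theta(s))$ and $G=\nabla\mathcal L(\theta(s))$.*

*Proof.* By Lemma C.2, only (D3) needs proof. Let $\sigma_t=\mathcal L(\theta_t)/N_t$. By (LR), $N_t=o(t^{1/(2D)})$ and $\eta_tN_t^{2D-1}\to0$. So (L2) and (L3) give, uniformly for $s\in[N_t,N_{t+1}]$,
$$\mathcal L(\theta(s))/s\sim\sigma_t,\qquad\nabla\mathcal L(\theta(s))=g_t+o(\sigma_t). \tag{7}$$
In each coordinate,
$$|m_t-g_t|=\beta_1|m_{t-1}-g_t|,\qquad\big|\sqrt{v_t}-|g_t|\big|\le\sqrt{\beta_2}\,\big|\sqrt{v_{t-1}}-|g_t|\big|.$$
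The second bound is the reverse triangle inequality in $\mathbb R^2$. By (7), both errors satisfy a recursion $e_t\le\beta(e_{t-1}+o(\sigma_t))$ with $\beta<1$, and $\sigma_t/\sigma_{t-1}\to1$. Hence
$$m_t=g_t+o(\sigma_t),\qquad\sqrt{v_t}=|g_t|+o(\sigma_t). \tag{8}$$

For an MSD block, $\langle u_t^b,g_t^b\rangle\ge\|g_t^b\|_{(b),\star}-2\|m_t^b-g_t^b\|_{(b),\star}$.

For an Adam coordinate, $r_tm_t\ge2|m_t|-\sqrt{v_t}$ and $|r_t|\le\sqrt\Lambda$. With (8), these give $r_tg_t\ge|g_t|-o(\sigma_t)$. The bias correction changes this by $O(\beta_2^tN_t^D\sigma_t)=o(\sigma_t)$.

Summing over blocks, $\langle-\theta'(s),g_t\rangle\ge\|g_t\|_\star-o(\sigma_t)$. Together with (7), this is (D3). ∎

### C.3 Mini-Batches

Here momentum averages out the sampling noise, as in Cutkosky and Mehta (2020).

**Lemma C.4.** *In the setting of Theorem 3.4, the conclusion of Lemma C.3 and (7) hold almost surely.*

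*Proof.* For MSD blocks, the preceding proof uses the momentum only through $m_t=g_t+o(\sigma_t)$. We verify this estimate.

Let $\hat g_j$ be the batch gradient and $\alpha_j=(j+1)^{-1/2}$. Then $m_t=\sum_{j\le t}\omega_j\hat g_j$, where the weights $\omega_j=\alpha_j\prod_{i=j+1}^t(1-\alpha_i)$ sum to $1$. Put $t'=t-\lceil t^{3/4}\rceil$, and note that $N_t=O(t^{1/(5D)})$.

*Old terms.* The indices $j<t'$ have total weight at most $e^{-t^{1/4}/2}$. All gradients are polynomially bounded in $t$, while $\sigma_t\ge e^{-O(t^{1/5})}$ by (L2). These terms contribute $o(\sigma_t)$ to $m_t-g_t$.

*Drift.* For $t'\le j\le t$, we have $N_t^{D-1}\|\theta_j-\theta_t\|=O(t^{-1/20})$. So $\mathcal L(\theta_j)\sim\mathcal L(\theta_t)$, and (L3) gives $\|g_j-g_t\|_\star=O((t-j)t^{-3/5}\sigma_t)$. On this window $\omega_j\le2\alpha_t(1-\alpha_t)^{t-j}$. Thus $\sum\omega_j(t-j)=O(t^{1/2})$, and the drift is $O(t^{-1/10}\sigma_t)$.

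*Noise.* On the window, $(\hat g_j-g_j)/\mathcal L(\theta_{t'})$ are martingale differences with a deterministic bound $O(N_t^{D-1})$. Also $\sum\omega_j^2=O(t^{-1/2})$. By Azuma's inequality, with probability at least $1-t^{-2}$,
$$\Big\|\sum_{j=t'}^t\omega_j(\hat g_j-g_j)\Big\|_\star=O\big(\sigma_tN_t^Dt^{-1/4}\sqrt{\log t}\big)=o(\sigma_t).$$
The Borel–Cantelli lemma completes the proof. ∎

### C.4 Non-Smooth Flows

We use the Hamiltonian Lyapunov function of Chen et al. (2024).

**Lemma C.5.** *In the setting of Theorem 4.1, the solution parameterized by $s=N_t=1+\int_0^t\eta$ is a descent curve, with $H=\mathcal L+\eta\|m\|_\star/\alpha$.*

*Proof.* The curve is $1$-Lipschitz in $s$, which gives (D1).

For $\tau\in[t-t^{1/4},t]$ we have $\|\theta_\tau-\theta_t\|\le\delta_t=O(t^{\frac1{5D}-\frac34})$. Thus $\delta_tN_t^{2D-1}\to0$, and in particular $\delta_t=o(N_t^{-D})$.

Let $\bar h_a$ be the average of $h_a(\tau)$ over this window, with weights proportional to $e^{-\alpha(t-\tau)}$. It belongs to the compact convex set $\partial^{\delta_t}q_a(\theta_t)$. Define $G$ using these vectors.

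In the formula $m_t=\int_0^t\alpha e^{-\alpha(t-\tau)}g_\tau\,d\tau$, the window has weight $1-e^{-\alpha t^{1/4}}$. As in Lemma C.4, the remaining weight contributes $o(\mathcal L/N_t)$. Within the window, $\pi_a(\theta_\tau)=\pi_a(\theta_t)(1+O(\delta_tN_t^{D-1}))$ by (L2). Therefore
$$m_t=G+o(\mathcal L/N_t).$$
In particular $\eta\|m_t\|_\star=O(\eta N_t^{D-1}\mathcal L)=o(\mathcal L/N_t)$, which is (D2).

Write $\dot\theta=-\eta u$, where $u$ is a subgradient of $\|\cdot\|_\star$ at $m$. By (O5), almost everywhere,
$$\dot{\mathcal L}=-\eta\langle g,u\rangle,\qquad\frac d{dt}\|m\|_\star=\alpha\big(\langle g,u\rangle-\|m\|_\star\big).$$
Since $\dot\eta\le0$, we get $\dot H\le-\eta\|m\|_\star$. Dividing by $ds/dt=\eta$ gives (D3). ∎

## Appendix D: Proofs of the Main Results

Throughout, assume (M1-Weak), (M2) and (M3), and let $F=-\log\mathcal L$. Define $Z$ as the set of triples $(\theta,c,h)$ with
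$$\|\theta\|\ge1,\qquad\|\theta\|\|h\|_\star\ge1,\qquad|c-F(\theta)|\le\frac1{\|\theta\|},\qquad h\in\sum_a\frac{\pi_a(\theta)}{\mathcal L(\theta)}\,\partial^{\delta}q_a(\theta),$$
where $\delta=\|\theta\|^{-D}$. This set depends only on the model, the data and the norm.

**Lemma D.1.** *$Z$ is a field.*

*Proof.* It is definable. It is closed because Clarke subdifferentials are locally bounded and have closed graphs.

Take a definable family of curves in $Z$. By Carathéodory's theorem and (O2), we can write definably
$$h=\sum_{a}\sum_{j=0}^p\frac{\pi_a}{\mathcal L}\,\xi_{aj}h_{aj},\qquad h_{aj}\in\partial q_a(\theta_{aj}),\qquad\|\theta_{aj}-\theta\|\le\|\theta\|^{-D},$$
where each $(\xi_{aj})_j$ is a probability vector. By (O5), outside a finite set,
$$\langle h,\theta'\rangle-c'=(F(\theta)-c)'+\sum_{a,j}\frac{\pi_a}{\mathcal L}\xi_{aj}\Big[\big(q_a(\theta_{aj})-q_a(\theta)\big)'+\big\langle h_{aj},(\theta-\theta_{aj})'\big\rangle\Big].$$

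Consider the part of a curve where $R\le\|\theta\|\le2R$. There, $F(\theta)-c$ and $q_a(\theta_{aj})-q_a(\theta)$ are $O(1/R)$. Also $\|\theta-\theta_{aj}\|\le R^{-D}$, $\|h_{aj}\|_\star=O(R^{D-1})$ and $\pi_a/\mathcal L\le1$. Apply (6), with $R$ as an additional parameter of the family. The integral of $|\langle h,\theta'\rangle-c'|$ over this part is $O(1/R)$, uniformly over the family.

On $\{c\ge c_1\}$ we have $\|\theta\|\ge R_1$, where $R_1\to\infty$ as $c_1\to\infty$. Summing over $R=R_1,2R_1,4R_1,\dots$ bounds the whole integral by $O(1/R_1)$. Since $\|\theta\|\|h\|_\star\ge1$, (4) follows. ∎

**Lemma D.2.** *Consider a descent curve with $\liminf\mathcal L(\theta(s))<\log2$. Put $c=-\log H$ and $h=-G/\mathcal L$. Then $c(s)=\Omega(s^k)$, the triple $(\theta,c,h)$ eventually lies in $Z$, and (5) holds.*

*Proof.* By (M3), $\langle\nabla q_a,(w,0)\rangle=kq_a$ wherever $q_a$ is differentiable. This identity passes to Clarke subgradients by taking limits and convex hulls. As $\delta(s)s^{D-1}\to0$, we get $\langle\bar h_a,(w,0)\rangle=kq_a(\theta)+o(1)$. Hence
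$$\|\theta\|\|G\|_\star\ge\langle-G,(w,0)\rangle\ge\Pi\,(kq_{\min}-o(1)). \tag{9}$$

Let $Q(s)=\psi(H(s))$. There is $Q_0>0$ such that $Q\ge2Q_0$ at arbitrarily large times. Whenever $s$ is large and $Q\ge Q_0$, (D2), (L1) and (L4) give
$$q_{\min}\ge Q-o(1),\qquad\Pi\ge(1-o(1/s))(1-e^{-H}).$$
Also $\psi'(H)=-1/(1-e^{-H})$ and $1-e^{-H}\ge H/2$. Combining these facts with (9), (D1) and (D3), we obtain at almost every such $s$
$$Q'\ge\frac{kQ-o(1)}{s+C\log s}\ge\frac{k(Q-Q_0)}{s+C\log s}.$$
Start at a sufficiently late time with $Q\ge2Q_0$. From then on $Q$ increases, and integration gives $Q=\Omega(s^k)$. Since $c\ge Q$, the first assertion follows.

Thus $q_{\min}\to\infty$ and $\|\theta\|\to\infty$. By (9), $\|\theta\|\|h\|_\star\to\infty$, so the error in (D3) is $o(\|G\|_\star)$. This proves (5). Membership in $Z$ follows from (D2), $\delta(s)=o(s^{-D})$ and $\|\theta\|\le2s$. ∎

**Proof of Theorems 3.1, 3.4 and 4.1.** Lemmas C.3, C.4 and C.5 provide a descent curve in the three cases. By Lemmas D.1 and D.2, Theorem 5.2 applies to it. Let $\rho$ be the resulting scale and let $\mu=\rho^{-1}$.

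We have $\Omega(s^k)\le c(s)\le O(s^D)$ and $\rho(c(s))\sim s$. So $\Omega(r^k)\le\mu(r)\le O(r^D)$. Let $\mathcal P$ consist of those inverses of the finitely many scales of Theorem 5.2 that obey such bounds.

For $\mu\in\mathcal P$, the definable function $r\mu'(r)/\mu(r)$ has a limit $d_\mu$. By l'Hôpital's rule, $d_\mu=\lim\log\mu(r)/\log r\in[k,D]$. In particular $\mu((1+o(1))r)\sim\mu(r)$, so $c(s)\sim\mu(\|\theta(s)\|)$. With (L4), this proves item 1.

For most $s$, Theorem 5.2 gives $A(\theta,h)\to1$. With $r=\rho(c)$, it also gives
$$\langle h,\theta\rangle\sim\frac{\rho(c)}{\rho'(c)}=r\mu'(r)\sim d_\mu c\sim d_\mu q_{\min}.$$
Take $\lambda_a=\pi_a/\Pi$. The certificate is $(\mathcal L/\Pi)h$, and $\mathcal L/\Pi\to1$ by (L1). The second condition of Definition 2.1 follows from (L4). This proves item 2 along the curve.

In discrete time, (7) and (9) show that $\theta$, $h$ and $q_{\min}$ change by a relative $o(1)$ on each segment $[N_t,N_{t+1}]$. The segment has length $\eta_t$, so item 2 holds for most $t$. ∎

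**Proof of Corollary 3.2.** Take an iterate satisfying item 2 with a small $\varepsilon$. Write $r=\|\theta\|$, and let $h=(h_w,h_z)$ be its certificate. The dual norm is additive over blocks, and $\langle h_z,z\rangle\le r\|h_z\|_\star$. Using (2),
$$r\|h_w\|_\star-\langle h_w,w\rangle\le r\|h\|_\star-\langle h,\theta\rangle=O(\varepsilon)q_{\min}.$$
By linearity, $\langle h_w,w'\rangle=\sum_a\lambda_aq_a(w',z)$ for every $w'$. This gives both $\gamma^*(z)\le\|h_w\|_\star$ and $\langle h_w,w\rangle\le(1+\varepsilon)q_{\min}$. Hence
$$r\gamma^*(z)\le(1+O(\varepsilon))\,q_{\min}\le(1+O(\varepsilon))\|w\|\gamma^*(z).$$
Since $\|w\|\le r$, this proves the margin bound, and shows that $\|w_t\|/N_t\to1$ for most $t$. The Lipschitz argument that ends Appendix B extends this limit to all $t$. ∎

**Proof of Corollary 3.3.** Every iterate is within $o(\|\theta_t\|)$ of an $o(1)$-KKT iterate. So there are $\varepsilon_j$-KKT iterates, with $\varepsilon_j\to0$ and norms $r_j\to\infty$, whose directions tend to $\bar\theta$.

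Pass to a subsequence on which their weights converge to some $\lambda$. The certificates divided by $r_j^{L-1}$ converge to $\bar h=\sum_a\lambda_a\nabla q_a^\infty(\bar\theta)$. Each certificate satisfies $r_j\|h\|_\star\ge kq_{\min}$, so $\bar h\ne0$. Dividing the inequalities of Definition 2.1 by $r_j^L$ and taking limits gives the $0$-KKT conditions.

If $f$ is $L$-homogeneous, then $q_a^\infty=q_a$, and (M3) holds with $w=\theta$ and $k=L$. Item 1 of Theorem 3.1 then gives $q_{\min}(\bar\theta)>0$. ∎
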